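\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\e{\epsilon}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\T{\mathcal{T}}
\def\E{\mathcal{E}}
\def\B{\mathcal{B}}
\def\bm{\bar\mu}

\begin{document}

\title{The closure of fractional models of variable order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choosing the order function of a fractional equation is an optimization problem over a set of models that is not closed. We determine the closure. The order is a smooth function of the evaluation point, with values in a fixed compact interval $S$. The operator is the left Caputo derivative, or the periodic combined derivative with equal left and right orders, with $S\subset(0,1)$; or it is the fractional Laplacian on a torus of dimension at least two, with $S\subset(0,2)$. The strong closure of the set of solution operators (resolvents, in the periodic cases) is homeomorphic to an explicit compact convex set: the nonnegative measure solutions of a linear fractional Euler--Lagrange equation. It contains all multi-term models with orders in $S$ and smooth positive weights of sum one. For Caputo systems with a Lipschitz right-hand side and a continuous cost, it follows that a best generalized order exists. A best order function need not exist.
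\end{abstract}

\section{Introduction}

A fractional model with one constant order is often too rigid, and there are two standard ways to enlarge it (see, e.g., \cite{LH,SR}). The order may depend on time, which leads to equations of variable order,
\begin{equation}
\label{ode}
{^C_aD_t^{\alpha(t)}}y(t)=F(t,y(t)),\qquad y(a)=y_a.
\end{equation}
Alternatively, several orders may act at once. This leads to multi-term and distributed-order equations, where the derivative is replaced by an average $\int {^C_aD_t^{s}}y(t)\,\pi_t(ds)$. The two classes are usually regarded as descriptions of different phenomena \cite{DPS}.

Tavares, Almeida and Torres \cite{TAT} motivate their study of constrained variational problems by the search for the function $\alpha$ for which \eqref{ode} agrees best with experimental data. They end by asking for a multi-term theory. We show that the first question leads necessarily to multi-term operators. A minimizing sequence of orders may oscillate, so one has to know which models are limits of models of variable order. The corresponding question for composite materials is called the $G$-closure problem \cite{Tartar}.

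We solve this problem for smooth orders with values in a compact interval $S\subset(0,1)$, with no bound on their derivatives. The limits of the solution operators of ${^C_aD_t^{\alpha(t)}}y=f$ correspond, one to one and bicontinuously, to the nonnegative measures $\mu$ on $(a,b]\times S$ such that
\begin{equation}
\label{sonine}
\int_{(\tau,b]\times S}\frac{(t-\tau)^{-s}}{\Gamma(1-s)}\,d\mu(t,s)=1
\quad\mbox{for a.e. }\tau\in(a,b).
\end{equation}
For $\mu=p(t)\,dt\,\delta_{\alpha(t)}(ds)$, this is the integrated form of the Euler--Lagrange equation and transversality condition of \cite{TAT}, for the momentum $p=\partial_3L$ of a Lagrangian that does not depend on the state, with terminal cost $-y(b)$. So a single momentum determines a whole limit model, and every momentum occurs. In particular, measurements of finite precision on finitely many solutions cannot separate a multi-term model, with smooth positive weights of sum one, from the models of variable order. We prove the same closure theorem for the resolvents of two periodic operators: the combined derivative with equal left and right orders in $(0,1)$, and $(-\Delta)^{\alpha(x)/2}$ in dimension at least two, with orders in $(0,2)$.

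Well-posedness for a fixed smooth order is known \cite{Bass,JL,Zheng}. Uniqueness in the recovery of the order is studied in \cite{ZCW}, and variation of the order in Hamilton's principle in \cite{AP}. The closest limit theorem that we know is due to Franke \cite{Franke}: a periodic stable-like process has a stable scaling limit of the smallest index, if that index is taken on a set of positive invariant measure. Weighting a nondivergence equation by a positive adjoint solution is a classical device in homogenization \cite{BLP,ZS}. Equations like \eqref{sonine} also describe the occupation measures of relaxed controls for one initial distribution \cite{BB,KS}. Two points are new here. First, such a measure determines the entire solution operator, continuously, although it is not assumed to have a density. This generality matters because the Aleksandrov--Bakelman--Pucci inequality does not hold uniformly over smooth orders \cite{ABP}. Second, every such measure can be approximated using one smooth order.

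Section~\ref{sec:FC} contains the definitions and the estimates that are uniform in the order. The closure is determined in Section~\ref{sec:closure}, the main result being Theorem~\ref{thm:main}. In Section~\ref{sec:best} we apply it to the choice of the best order in \eqref{ode}, with or without constraints.

\section{Fractional operators of variable and distributed order}
\label{sec:FC}

Fix $S=[\alpha_-,\alpha_+]$, with $0<\alpha_-<\alpha_+$. Our derivatives have the form
$$
D^su(x)=\mathrm{p.v.}\int_V\bigl(u(x)-u(x-h)\bigr)k_s(h)\,dh,\qquad x\in X,\quad s\in S,
$$
where $k_s(h)$ is comparable to $|h|^{-d-s}$ on $V\subset\R^d$. Two cases are treated together. Each comes with a space $C_0$, a space $\T$ of test functions, a number $\lambda$ and a probability measure $\nu$.

\begin{definition}[Caputo case]
\label{defC}
Here $d=1$, $\alpha_+<1$, $X=[a,b]$, $V=(0,\infty)$ and $k_s(h)=sh^{-1-s}/\Gamma(1-s)$. The space $C_0$ consists of the continuous functions on $X$ that vanish at $a$, extended by zero to the left of $a$. We put $\T=C_0\cap C^1[a,b]$, $\lambda=0$ and $\nu=\delta_b$.
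\end{definition}

Integration by parts gives $D^su(t)=\int_a^t(t-\tau)^{-s}u'(\tau)\,d\tau/\Gamma(1-s)$. Thus $D^{\alpha(t)}$ is the left Caputo derivative of \cite{TAT} with $\alpha(t,\tau)=\alpha(t)$.

\begin{definition}[Periodic case]
\label{defP}
Here $X=\R^d/\mathbb{Z}^d$, $V=\R^d$, $C_0=C(X)$, $\T=C^\infty(X)$, $\lambda=1$, and $\nu$ is Lebesgue measure. If $d=1$, then $\alpha_+<1$ and $D^s$ is the combined derivative with kernel
$$
k_s(h)=\frac{s}{\Gamma(1-s)}\,(\gamma_11_{h>0}+\gamma_21_{h<0})\,|h|^{-1-s},\qquad\gamma_1,\gamma_2>0,
$$
and symbol $q_s(\xi)=\gamma_1(i\xi)^s+\gamma_2(-i\xi)^s$. If $d\ge2$, then $\alpha_+<2$ and $D^s=(-\Delta)^{s/2}$, with symbol $q_s(\xi)=|\xi|^s$.
\end{definition}

We write $A^s=\lambda+D^s$. The norm $\|\cdot\|$ is the supremum norm and, in the Caputo case, $\|u\|_\Lambda=\sup e^{-\Lambda t}|u(t)|$. We fix a smooth probability density $\rho$ with compact support in $V\cap\{|z|<1\}$, and put
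$$
\rho_\e(z)=\e^{-d}\rho(z/\e),\qquad u_\e(x)=\int u(x-z)\rho_\e(z)\,dz.
$$
If $u\in C_0$, then $u_\e\in\T$.

\begin{definition}
A \emph{distributed order} is a weakly continuous family $\pi=(\pi_x)_{x\in X}$ of probability measures on $S$. We put
$$
A^\pi u(x)=\int_SA^su(x)\,\pi_x(ds),
$$
and use the same notation for Borel families. We call $\pi$ \emph{regular} if $A^\pi\T$ is dense in $C_0$. A \emph{smooth order} is a function $\alpha\in C^\infty(X;S)$, identified with $\pi_x=\delta_{\alpha(x)}$.
\end{definition}

The H\"older estimate below is of a known type \cite{BK,Silvestre}. We adapt the proof of Silvestre, in order to cover the one-sided kernel.

\begin{theorem}
\label{thm:holder}
There are $\kappa\in(0,1)$ and $C$, depending only on the data in Definition~\ref{defC} or~\ref{defP}, such that for every distributed order $\pi$ and every $u\in\T$,
\begin{equation}
\label{holder}
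\max u\le C\max(A^\pi u)_+,\qquad\|u\|_{C^\kappa}\le C\|A^\pi u\|.
\end{equation}
In the Caputo case, $\|u\|_\Lambda\le\Lambda^{-\alpha_-}\|A^\pi u\|_\Lambda$ for all $\Lambda\ge1$.
\end{theorem}

\begin{proof}
In the periodic case, $D^su\ge0$ at a maximum point, which gives the first inequality. In the Caputo case, if $e^{-\Lambda t}u(t)$ has a positive maximum $M$ at $t$, then
$$
D^su(t)\ge Me^{\Lambda t}\int_0^\infty(1-e^{-\Lambda h})k_s(h)\,dh=M\Lambda^se^{\Lambda t}.
$$
This gives the weighted inequality and, with $\Lambda=1$, the first one. In particular, $\|u\|\le C\|A^\pi u\|$.

For $x\in X$ let $U_r=\{x-h:h\in\overline V,\ |h|\le r\}$, and put $K=\sup_{x,r}r^{-\kappa}\operatorname{osc}_{U_r}u<\infty$. We may assume $K>0$ and restrict the supremum to $r\le\operatorname{diam}X$. Fix such $x$ and $r$, and let $\omega=K(4r)^\kappa$. Choose $v=\pm u+\mathrm{const}$ so that $\min_{U_{4r}}v=0$ and $v\le\omega/2$ on at least half of $U_{4r}\setminus U_{3r}$. Then
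$$
v(x-h)\le\omega\max\{1,(|h|/4r)^\kappa\},\qquad h\in\overline V.
$$
Let $\chi$ be smooth, with $0\le\chi\le1$, $\chi(z)=1$ for $|z|\le1$, and $\chi(z)=0$ for $|z|\ge2$. Put $w=v+\delta\omega\chi((\cdot-x)/r)$.

If $w\le\omega$ on $U_{4r}$, then $r^{-\kappa}\operatorname{osc}_{U_r}u\le(1-\delta)4^\kappa K$. Otherwise, the maximum of $w$ on $U_{4r}$ exceeds $\omega$ and is attained at some $z\in U_{2r}$. The integrand of $D^sw(z)$ is nonnegative over $U_{4r}$, and $w(z)-w\ge\omega/2$ on half of $U_{4r}\setminus U_{3r}$. Hence, for all $s\in S$,
$$
r^sD^sv(z)\ge\omega\left(c-C\delta-C\int_{|h|>4}\bigl((|h|/4)^\kappa-1\bigr)|h|^{-d-\alpha_-}dh\right).
$$
Choose $\delta$, and then $\kappa<\min\{\alpha_-,1\}$, so small that the bracket exceeds $c/2$ and $(1-\delta)4^\kappa<1$. The first alternative cannot then hold for all $x$ and $r$. The second gives $D^sv(z)\ge c'K$ for all $s$; in the Caputo case this forces $z>a$. Averaging with $\pi_z$, we obtain $K\le C\|A^\pi u-\lambda u\|\le C\|A^\pi u\|$.
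\end{proof}

For regular $\pi$, the inverse of $A^\pi$ therefore extends to a bounded operator $G_\pi$ on $C_0$, the \emph{solution operator}. The next result uses known methods: approximate inversion \cite{Zheng}, and pseudodifferential calculus as in \cite{JL}.

\begin{theorem}
\label{thm:regular}
The following distributed orders are regular:
\begin{enumerate}
\item[(a)] smooth orders;
\item[(b)] those for which $x\mapsto\pi_x$ is smooth in the total variation norm and, for some $\bar s\in S$, each $\pi_x$ is carried by $[\alpha_-,\bar s]$ and has an atom at $\bar s$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Caputo case.} For (a), let $g$ be continuous and define $u\in\T$ by
$$
u'(t)=\int_a^t\frac{(t-\tau)^{\alpha(\tau)-1}}{\Gamma(\alpha(\tau))}g(\tau)\,d\tau.
$$
The beta integral gives
$$
A^\alpha u(t)=\int_a^tH(t,\tau)g(\tau)\,d\tau,\qquad
H(t,\tau)=\frac{(t-\tau)^{\alpha(\tau)-\alpha(t)}}{\Gamma(1+\alpha(\tau)-\alpha(t))}.
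$$
Here $H(\tau+,\tau)=1$ and $|\partial_tH|\le C(1+|\log(t-\tau)|)$. For $f\in\T$, the weakly singular Volterra equation $g(t)+\int_a^t\partial_tH(t,\tau)g(\tau)\,d\tau=f'(t)$ has a continuous solution, and then $A^\alpha u=f$.

For (b), let $I^\sigma$ be the left Riemann--Liouville integral. If $g\in\T$, then $u=I^{\bar s}g\in\T$ and
$$
A^\pi u(t)=\pi_t(\{\bar s\})g(t)+\int_{s<\bar s}I^{\bar s-s}g(t)\,\pi_t(ds).
$$
On $(C_0,\|\cdot\|_\Lambda)$ the last operator has norm at most $\sup_t\int_{s<\bar s}\Lambda^{s-\bar s}\pi_t(ds)$, which tends to zero as $\Lambda\to\infty$, by Dini's theorem. So the right-hand side defines an isomorphism of $C_0$, and it maps $\T$ onto a dense set.

\emph{Periodic case.} The symbol $p(x,\xi)=1+\int q_s(\xi)\pi_x(ds)$ may be smoothed on $|\xi|<1$ without changing the operator. Since $\operatorname{Re}q_s\ge c|\xi|^s$, in both (a) and (b) we have
$$
1\le|p|\le C|\xi|^2,\qquad|\partial_x^j\partial_\xi^lp|\le C_{jl}\,|p|\,|\xi|^{|j|/2-|l|}\qquad(|\xi|\ge1).
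$$
An operator with such a symbol is invertible modulo smoothing operators \cite[Section~5]{Shubin}. Hence a measure that annihilates $A^\pi\T$ has a smooth density $m$. We show that $m=0$.

Let $A_\e$ be $A^\pi$ with the integral restricted to $|h|>\e$. Then $A_\e u=(1+P1)u-Pu$ for a bounded positive operator $P$, so $A_\e$ is invertible on $C(X)$, with $\|A_\e^{-1}\|\le1$. Therefore $\|m\|_{L^1}\le\|A_\e^*m\|_{L^1}$. With $k(x,h)=\int k_s(h)\pi_x(ds)$,
$$
A_\e^*m(x)=m(x)+\int_{|h|>\e}\bigl(m(x)k(x,h)-m(x+h)k(x+h,h)\bigr)dh.
$$
The $C^2$ norm of $mk(\cdot,h)$ is $O(|h|^{-d-\alpha_+}\log^2|h|)$ as $h\to0$, and $k$ is even in $h$ if $d\ge2$. By Taylor's formula, $A_\e^*m$ converges uniformly. Its limit is $(A^\pi)^*m=0$.
\end{proof}

\section{The closure problem}
\label{sec:closure}

The problem is to find all the strong limits of the operators $G_\alpha$, where $\alpha$ runs over the smooth orders. For a measure $\mu$ on $X\times S$, we denote by $\bm$ its marginal on $X$.

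\begin{definition}
A \emph{momentum} is a finite nonnegative measure $\mu$ on $X\times S$ such that
\begin{equation}
\label{EL}
\int A^s\varphi(x)\,d\mu(x,s)=\int\varphi\,d\nu\quad\mbox{for all }\varphi\in\T,
\end{equation}
with $\bm(\{a\})=0$ in the Caputo case. The set of momenta, with the weak topology, is denoted by $\M$. We say that $\mu$ \emph{has order} $\pi$ if $\mu=\bm(dx)\pi_x(ds)$.
\end{definition}

In the periodic case, momenta have mass one. In the Caputo case, \eqref{EL} is equivalent to \eqref{sonine}, by Fubini's theorem. Restricting the integral in \eqref{sonine} to $t\le\tau+r$, we find
\begin{equation}
\label{growth}
\bm(I)\le C|I|^{\alpha_-}\quad\mbox{for every interval }I\subset[a,b].
\end{equation}
Also, $\bm$ has full support in $[a,b]$: on a $\bm$-null interval, the left-hand side of \eqref{sonine} would be zero or strictly increasing. In both cases $\M$ is convex, compact and metrizable; \eqref{growth} excludes an atom at $a$ in the limit.

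If $\pi$ is regular, then exactly one momentum $\mu_\pi$ has order $\pi$. Indeed, by \eqref{holder}, the map $A^\pi\varphi\mapsto\int\varphi\,d\nu$ extends uniquely to a positive functional on $C_0$. This uniqueness and the compactness of $\M$ show that $\alpha\mapsto\mu_\alpha$ is continuous on the set of smooth orders, for the uniform norm.

Finally, let $\varphi\in\T$ be nonnegative and vanish outside a Borel set $E$, with $|\nabla^i\varphi|\le C\ell^{-i}$ for $i=0,1,2$ and some $\ell\le1$. Then $|A^s\varphi|\le C\ell^{-s}$, and \eqref{EL} gives
\begin{equation}
\label{flux}
\int_{(X\setminus E)\times S}\left(\int_V\varphi(x-h)k_s(h)\,dh\right)d\mu\le C\int_{E\times S}\ell^{-s}\,d\mu.
\end{equation}

\subsection{Density of the smooth orders}

The weight of an order in a mixture is its share of the momentum, which can be very different from its share of the volume. The next proof adjusts these shares without computing them.

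\begin{lemma}
\label{lem:mix}
Let $s_1<\dots<s_m=\alpha_+$ belong to $S$, with $m\ge2$, and let $w_1,\dots,w_m$ be positive continuous functions on $X$ with sum one. Then some limit of momenta of smooth orders has order $\sum_jw_j(x)\delta_{s_j}$.
\end{lemma}

\begin{proof}
\emph{Caputo case.} If $\alpha$ is smooth and $a<c<b$, then \eqref{sonine} shows that the restriction of $\mu_\alpha$ to $(c,b]\times S$ is the momentum of $\alpha|_{[c,b]}$ on $[c,b]$. It depends only on $\alpha|_{[c,b]}$. We can thus build $\alpha$ from right to left, with the steering rule of Blackwell \cite{Blackwell}.

Let $\e=(b-a)/N$ be small, $t_i=b-i\e$ and $I_i=(t_i,t_{i-1}]$. On $I_i$ we put $\alpha=s_{j(i)}$, except on a subinterval of length $\e^{2/\alpha_-}$ at its right end, where $\alpha$ is joined smoothly to the previous value. By \eqref{growth}, these subintervals have total mass $O(\e)$. Let $e_1,\dots,e_m$ be the standard basis of $\R^m$, let $w=(w_1,\dots,w_m)$, and put
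$$
z_0=0,\qquad z_i=z_{i-1}+\int_{I_i}\bigl(w(t)-e_{j(i)}\bigr)\,d\bm_\alpha(t).
$$
The vector $z_{i-1}$ is known before $j(i)$ is chosen. We take for $j(i)$ the index of a largest coordinate of $z_{i-1}$. Then $z_{i-1}\cdot(z_i-z_{i-1})\le0$, and so
$$
|z_i|^2\le2\sum_{l\le i}\bm_\alpha(I_l)^2\le C\e^{\alpha_-}.
$$
By this and \eqref{growth}, the distribution functions of the measures $\mu_\alpha(\cdot\times\{s_j\})-w_j\bm_\alpha$ tend uniformly to zero. Their total variations are bounded, so they tend weakly to zero. Every limit point of $\mu_\alpha$, as $N\to\infty$, has the required order.

\emph{Periodic case.} The constants may now depend on $m$. Divide $X$ into cubes $Y$ of side $\e=1/N$ and centers $x_Y$. Let $(\zeta_Y)$ be a continuous partition of unity, with $\zeta_Y$ supported within distance $\e$ of $Y$. In each $Y$ place $m-1$ disjoint balls $B(x_{Y,j},4R)$, where $R=c\e$. Let $\eta>0$ and $r_0\in(0,R)$ be small. Take a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[1+\eta,\infty)$. For parameters $\tau_{Y,j}\in[0,R]$, $j<m$, put $r_{Y,j}=\max\{\tau_{Y,j},r_0\}$ and
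$$
\chi_{Y,j}(x)=\frac{\tau_{Y,j}}{r_{Y,j}}\,\chi\!\left(\frac{|x-x_{Y,j}|}{r_{Y,j}}\right),\qquad
\alpha=\alpha_+-\sum_{Y}\sum_{j<m}(\alpha_+-s_j)\chi_{Y,j}.
$$
This is a smooth order, with inclusions of lower order in a background of order $\alpha_+$. Let $s_*=(s_{m-1}+s_m)/2$ and $\vartheta(s)=(s-s_*)_+/(s_m-s_*)$. With $\mu=\mu_\alpha$, the masses
$$
M_{Y,j}=\int\chi_{Y,j}\,d\bm\quad(j<m),\qquad M_{Y,m}=\int\zeta_Y(x)\vartheta(s)\,d\mu
$$
depend continuously on the parameters. Consider
$$
\Theta_{Y,j}=w_m(x_Y)M_{Y,j}-w_j(x_Y)M_{Y,m},\qquad j<m.
$$
If $\tau_{Y,j}=0$, then $\Theta_{Y,j}\le0$. If $\tau_{Y,j}=R$, then $\alpha=s_j$ on $E=B(x_{Y,j},R)$. Apply \eqref{flux} with $\ell=R$ and $\varphi=1$ on $B(x_{Y,j},R/2)$. We get $\e^{-s_*}M_{Y,m}\le C\e^{-s_j}M_{Y,j}$, so that $\Theta_{Y,j}\ge0$ for small $\e$, whatever $\eta$ and $r_0$ are. By the Poincar\'e--Miranda theorem, all the $\Theta_{Y,j}$ vanish for some choice of the parameters. For this choice there are numbers $M_Y$ such that
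\begin{equation}
\label{shares}
M_{Y,j}=w_j(x_Y)M_Y,\qquad j=1,\dots,m.
\end{equation}

Let $Z$ be the union of the shells $\{r_{Y,j}<|x-x_{Y,j}|<(1+\eta)r_{Y,j}\}$ with $\tau_{Y,j}\ge r_0$, and of the balls $B(x_{Y,j},2r_0)$ with $\tau_{Y,j}<r_0$. We claim that, for all values of the parameters,
\begin{equation}
\label{bad}
\bm(Z)\le\frac{C}{\log(1/\eta)}+C_\e r_0^{\alpha_-}.
\end{equation}
To estimate one shell or ball, put the origin at its center and write $B_r=B(0,r)$.

Consider a shell of inner radius $r$. For $2\le i\le\log_4(1/\eta)$, let $\ell=4^{-i}r$ and $E_i=\{r-4\ell<|x|<r-\ell\}$. Apply \eqref{flux} to $E_i$, with $\varphi=1$ on $\{r-3\ell\le|x|\le r-2\ell\}$. We have $\alpha=s_j$ on $E_i$. On the shell, $\alpha\ge s_j$ and the inner integral is at least $c\ell^{-s_j}$. So the mass of the shell is at most $C\bm(E_i)$ for each $i$. The sets $E_i$ are disjoint subsets of $B_r$, and the inclusions are disjoint. Summation gives the first term of \eqref{bad}.

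For a ball, let $g(x)=|x|^{\alpha_+-d}$ if $d\ge2$, and $g(x)=(\gamma_11_{x>0}+\gamma_21_{x<0})|x|^{\alpha_+-1}$ if $d=1$. Since $q_{\alpha_+}\hat g$ is constant, $D^{\alpha_+}g=0$ on $\R^d\setminus\{0\}$. Choose a smooth, concave, nondecreasing $\Phi:[0,\infty)\to[0,1]$, with $\Phi(0)=0$, such that $\Phi\circ g=1$ on $B_2$. Put $\psi(x)=\Phi(g(x/r_0))$. By concavity, $D^{\alpha_+}\psi\ge0$ away from the origin. Since $g$ vanishes at infinity, scaling gives $D^s\psi\ge cr_0^{-s}$ on $B_{2r_0}$ for all $s\in S$. Moreover, $|\nabla^i\psi(x)|\le C|x|^{-i}$ for $i\le2$.

Multiply $\psi$ by a cutoff that equals $1$ on $B_{3R}$ and is supported in $B_{4R}$, and let $\varphi$ be the periodic extension of the product. Then $|D^s(\varphi-\psi)|\le C_\e$ on $B_{2R}$, and $|D^s\varphi|\le C_\e$ on $X\setminus B_{2R}$. Since $\alpha=\alpha_+$ on $B_{2R}\setminus B_{2r_0}$, we obtain
$$
A^\alpha\varphi\ge cr_0^{-\alpha_-}1_{B_{2r_0}}-C_\e.
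$$
Now \eqref{EL} gives $\bm(B_{2r_0})\le C_\e r_0^{\alpha_-}$, and \eqref{bad} follows.

Choose $\eta$ and $r_0$ so that $\bm(Z)\le\e$. Outside $Z$, either one $\chi_{Y,j}$ equals $1$ and $\alpha=s_j$, or all of them vanish and $\alpha=s_m$. Hence, for each continuous $f$ on $X\times S$,
$$
\int f\,d\mu=\sum_Y\sum_{j\le m}f(x_Y,s_j)M_{Y,j}+o(1)\qquad(\e\to0).
$$
By \eqref{shares}, the sum does not change when $f$ is replaced by the function $\sum_jw_j(x)f(x,s_j)$. So every limit point of $\mu$ has the required order.
\end{proof}

\begin{theorem}
\label{thm:dense}
The momenta of smooth orders are dense in $\M$. Every distributed order is the order of at least one momentum.
\end{theorem}

\begin{proof}
Let $\M_0\subset\M$ be the closure of the momenta of smooth orders, and let $\pi$ be a distributed order. Take the hat functions $\phi_j$ of the uniform grid of $m$ points in $S$, and apply Lemma~\ref{lem:mix} with
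$$
w_j(x)=\left(1-\frac1m\right)\int\phi_j\,d\pi_x+\frac1{m^2}.
$$
For continuous $f$, we have $\sum_jw_j(x)f(x,s_j)\to\int f(x,s)\pi_x(ds)$ uniformly as $m\to\infty$. By compactness, $\M_0$ contains a momentum of order $\pi$. In particular, $\mu_\pi\in\M_0$ if $\pi$ is regular.

Now let $\mu\in\M$. We mollify the measure and read the coefficients from the result, as in the proof of the superposition principle \cite{Figalli}. Put
$$
m_x(E)=\int_{X\times E}\rho_\e(x'-x)\,d\mu(x',s)+\e\,\delta_{\alpha_+}(E),\qquad
\mu^\e=m_x(ds)\,dx,\qquad\pi_x=\frac{m_x}{m_x(S)},
$$
where $\rho_\e$ is periodized in the periodic case. Then $\mu^\e\to\mu$ weakly, and $\pi$ is regular by Theorem~\ref{thm:regular}(b). Since $A^s$ commutes with mollification, for $\varphi\in\T$ we have
$$
\int A^\pi\varphi\,d\bm^\e=\int\varphi_\e\,d\nu+\e\int_XA^{\alpha_+}\varphi\,dx.
$$
The last integral equals $I^{1-\alpha_+}\varphi(b)$ in the Caputo case, and $\int_X\varphi\,dx$ in the periodic case. Therefore, by \eqref{holder},
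$$
\left|\int A^\pi\varphi\,d(\bm^\e-\bm_\pi)\right|\le\|\varphi_\e-\varphi\|+C\e\|\varphi\|\le C\e^\kappa\|A^\pi\varphi\|.
$$
As $\pi$ is regular, the total variation of $\mu^\e-\mu_\pi$ is at most $C\e^\kappa$. Thus $\mu\in\M_0$.
\end{proof}

\subsection{The model defined by a momentum}

For $\mu\in\M$, put
\begin{gather*}
Q_s(u,v)(x)=\int_V\bigl(u(x)-u(x-h)\bigr)\bigl(v(x)-v(x-h)\bigr)k_s(h)\,dh,\\
\E_\mu(u)=\int Q_s(u,u)\,d\mu,\qquad
\B_\mu(u,\varphi)=\int u\varphi\,d\nu+\int\bigl(Q_s(u,\varphi)-uD^s\varphi\bigr)\,d\mu.
\end{gather*}
The product rule $A^s(u\varphi)=\varphi A^su+uD^s\varphi-Q_s(u,\varphi)$ and \eqref{EL} give, for $u,\varphi\in\T$,
\begin{equation}
\label{parts}
\B_\mu(u,\varphi)=\int\varphi A^su\,d\mu,\qquad
2\B_\mu(u,u)=\int u^2d\nu+\lambda\int u^2d\bm+\E_\mu(u).
\end{equation}

\begin{definition}
Let $f$ be a bounded Borel function on $X$. A \emph{solution for} $(\mu,f)$ is a function $u\in C_0$ such that $\E_\mu(u)<\infty$ and
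\begin{equation}
\label{weak}
\B_\mu(u,\varphi)=\int\varphi f\,d\bm\quad\mbox{for all }\varphi\in\T.
\end{equation}
\end{definition}

Uniqueness rests on an estimate of Friedrichs type. It holds at each point $(x,s)$ separately, which is why no regularity of $\mu$ is needed.

\begin{lemma}
\label{lem:unique}
There is at most one solution for $(\mu,f)$.
\end{lemma}

\begin{proof}
Let $u$ be a solution for $(\mu,0)$. Fix $(x,s)$ such that $N^2=Q_s(u,u)(x)$ is finite. Put
$$
g(h)=u(x)-u(x-h),\qquad N(\delta)^2=\int_{h\in V,\,|h|<\delta}g^2k_s\,dh,
$$
and
$$
g^\e(h)=u(x)-u_\e(x-h)=\int g(h+z)\rho_\e(z)\,dz.
$$
For $h\in\overline V$ with $|h|\le2\e$, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{near}
|\nabla^ig^\e(h)|\le C\e^{-i-d}\int_{z\in V,\,|z|<3\e}|g(z)|\,dz\le C\e^{s/2-i}N(3\e),\qquad i=0,1,2.
\end{equation}
For $h\in V$ with $|h|>2\e$, we have $k_s(h)\le Ck_s(h+z)$ when $z\in\operatorname{supp}\rho_\e$. Use Jensen's inequality for $g^\e(h)$ in this range, and \eqref{near} for $g^\e(0)$ and for $|h|\le2\e$. This yields
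\begin{equation}
\label{tail}
\int_{h\in V,\,|h|<\delta}|g^\e(h)-g^\e(0)|^2k_s(h)\,dh\le CN(2\delta)^2,\qquad2\e\le\delta\le\infty.
\end{equation}
Note that $g^\e(h)-g^\e(0)=u_\e(x)-u_\e(x-h)$. Hence $Q_s(u_\e,u_\e)(x)\le CN^2$ and
$$
Q_s(u-u_\e,u-u_\e)(x)\le CN(2\delta)^2+C\delta^{-s}\|u-u_\e\|^2.
$$
The left-hand side therefore tends to zero and is bounded by $CN^2$. By dominated convergence, $\E_\mu(u-u_\e)\to0$.

Next, $|D^su_\e(x)|\le C\e^{-s/2}N$. For the part $|h|>2\e$ of the integral, this follows from \eqref{tail} and the Cauchy--Schwarz inequality. For the part $|h|\le2\e$, use \eqref{near} with $i=1$ if $d=1$, and with $i=2$ and the evenness of $k_s$ if $d\ge2$. Since $u(x)-u_\e(x)=g^\e(0)$, we get
$$
|(u-u_\e)(x)\,D^su_\e(x)|\le CN(3\e)N,
$$
which tends to zero in $L^1(\mu)$. Consequently, $\B_\mu(u-u_\e,u_\e)\to0$.

But $\B_\mu(u,u_\e)=0$ by \eqref{weak}, so $\B_\mu(u_\e,u_\e)\to0$. By \eqref{parts}, $\int u^2d\nu=0$ and $\E_\mu(u)=0$. In the periodic case, the first equality gives $u=0$. In the Caputo case, the second shows that $u$ is constant on $(-\infty,t]$ for $\bm$-almost every $t$. Since $\bm$ has full support, $u=0$.
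\end{proof}

\begin{lemma}
\label{lem:stable}
Let $\mu_n\to\mu$ in $\M$, and let $u_n$ be a solution for $(\mu_n,f_n)$, with $\|u_n\|_{C^\kappa}$ and $\E_{\mu_n}(u_n)$ bounded. Suppose that $f$ is bounded and Borel, and that $\int\varphi f_n\,d\bm_n\to\int\varphi f\,d\bm$ for all $\varphi\in\T$. Then $u_n$ converges uniformly to a solution $u$ for $(\mu,f)$, and $\E_\mu(u)\le\liminf\E_{\mu_n}(u_n)$.
\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem and Lemma~\ref{lem:unique}, it suffices to consider subsequences that converge uniformly, say to $u$. Let $Q_s^\delta$ be $Q_s$ with the integral restricted to $|h|>\delta$. The functions $Q_s^\delta(u_n,u_n)$ and $Q_s^\delta(u_n,\varphi)$ are continuous on $X\times S$ and converge uniformly, so their integrals with respect to $\mu_n$ converge. Letting $\delta\to0$ in the first, we obtain the inequality for $\E_\mu(u)$. By the Cauchy--Schwarz inequality,
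$$
\int|Q_s(u_n,\varphi)-Q_s^\delta(u_n,\varphi)|\,d\mu_n\le C_\varphi\,\delta^{1-\alpha_+/2}\,\E_{\mu_n}(u_n)^{1/2}\qquad(\delta\le1),
$$
and likewise for $u$ and $\mu$. So we may pass to the limit in \eqref{weak}.
\end{proof}

\begin{theorem}
\label{thm:model}
For every $\mu\in\M$ and every bounded Borel function $f$, there is exactly one solution $G_\mu f$ for $(\mu,f)$. With $C$ independent of $\mu$,
\begin{equation}
\label{bounds}
\|G_\mu f\|_{C^\kappa}+\E_\mu(G_\mu f)^{1/2}\le C\|f\|,\qquad\int G_\mu f\,d\nu=\int f\,d\bm.
\end{equation}
In the Caputo case, $\|G_\mu f\|_\Lambda\le\Lambda^{-\alpha_-}\|f\|_\Lambda$ for $\Lambda\ge1$. If $f_n\to f$ boundedly and $\bm$-almost everywhere, then $G_\mu f_n\to G_\mu f$ uniformly. If $\mu=\bm(dx)\pi_x(ds)$ for a Borel family $\pi$, then
\begin{equation}
\label{inverse}
G_\mu A^\pi u=u\quad\mbox{for all }u\in\T.
\end{equation}
\end{theorem}

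\begin{proof}
Suppose first that $f\in C_0$. By Theorems~\ref{thm:dense} and~\ref{thm:regular}, there are smooth orders $\alpha_n$ and functions $u_n\in\T$ such that $\mu_{\alpha_n}\to\mu$ and $\|A^{\alpha_n}u_n-f\|\to0$. By \eqref{parts}, $u_n$ is a solution for $(\mu_{\alpha_n},A^{\alpha_n}u_n)$. It satisfies the corresponding relations \eqref{bounds} and the weighted bound, by Theorem~\ref{thm:holder}, \eqref{parts} and \eqref{EL}. Lemma~\ref{lem:stable} gives a solution for $(\mu,f)$ with the same properties.

A bounded Borel function $f$ is the $\bm$-almost everywhere limit of functions $f_n\in C_0$. By truncation we may assume $\|f_n\|\le\|f\|$ and, in the Caputo case, $\|f_n\|_\Lambda\le\|f\|_\Lambda$ for a given $\Lambda$. Lemma~\ref{lem:stable}, with $\mu_n=\mu$, extends the conclusions to $f$ and proves the assertion on bounded convergence. Finally, \eqref{inverse} follows from \eqref{parts} and Lemma~\ref{lem:unique}.
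\end{proof}

If $\pi$ is regular, then \eqref{inverse} shows that $G_{\mu_\pi}$ extends the solution operator $G_\pi$. We keep the notation $G_\pi$ for the extension. We can now state the main result, which holds in both the Caputo and the periodic case.

\begin{theorem}
\label{thm:main}
The map $\mu\mapsto G_\mu$ is a homeomorphism from the compact convex set $\M$ onto the closure of
$$
\{G_\alpha:\alpha\in C^\infty(X;S)\}
$$
in the strong operator topology. This holds whether the operators are considered on $C_0$ or on $C(X)$.
\end{theorem}

\begin{proof}
By \eqref{bounds} and Lemma~\ref{lem:stable}, the map $\mu\mapsto G_\mu f$ is continuous for each $f\in C(X)$. So the image of $\M$ is compact. The operators $G_\alpha$ are dense in it, by Theorem~\ref{thm:dense}. It remains to prove injectivity.

Suppose that $G_\mu=G_{\mu'}$ on $C_0$. By \eqref{bounds}, $\bm=\bm'$. By bounded convergence, the two operators agree on all bounded Borel functions. Disintegrate $\mu=\bm(dx)\pi_x(ds)$ and $\mu'=\bm(dx)\pi'_x(ds)$. For $u\in\T$, \eqref{inverse} gives $G_\mu(A^\pi u-A^{\pi'}u)=0$. Then \eqref{weak} shows that $A^\pi u=A^{\pi'}u$ almost everywhere. Using a countable dense subset of $\T$, we find that for $\bm$-almost every $x$ the measure $\sigma=\pi_x-\pi'_x$ satisfies
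$$
\int_SD^su(x)\,\sigma(ds)=0\quad\mbox{for all }u\in\T.
$$

In the Caputo case, take $u$ supported in $(a,x)$. We get $\int k_s(1)h^{-s}\sigma(ds)=0$ for $0<h<x-a$. In the periodic case, trigonometric functions give $\int q_s(2\pi e_1)n^s\sigma(ds)=0$ for all integers $n\ge1$. Thus, for a continuous function $c(s)$ without zeros, the entire function $z\mapsto\int c(s)e^{zs}\sigma(ds)$ vanishes on an interval, or at all the points $\log n$. It has exponential type, so it is identically zero, by Jensen's formula. Hence $\sigma=0$, and $\mu=\mu'$.
\end{proof}

\begin{corollary}
\label{cor:multi}
For every distributed order $\pi$, there are smooth orders $\alpha_n$ such that $G_{\alpha_n}A^\pi u\to u$ uniformly for all $u\in\T$. If $\pi$ is regular, then $G_{\alpha_n}f\to G_\pi f$ uniformly for all $f\in C(X)$. This applies to all multi-term operators $\sum_jw_j(x)A^{s_j}$ with $s_j\in S$ and smooth positive weights of sum one.
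\end{corollary}

\begin{proof}
By Theorem~\ref{thm:dense}, some momentum has order $\pi$. Apply Theorem~\ref{thm:main} and \eqref{inverse} to it. The multi-term operators are covered by Theorem~\ref{thm:regular}(b).
\end{proof}

\begin{remark}
By \eqref{bounds}, $\int G_\mu f\,d\nu$ is linear in $\mu$. For instance, in the Caputo case the set of terminal values $(G_\alpha f_1(b),\dots,G_\alpha f_n(b))$, for fixed continuous $f_i$, has a convex closure.
\end{remark}

\subsection{An example}

Let $\alpha:\R^d\to S$ be smooth and $\mathbb{Z}^d$-periodic, with minimum $\alpha_0$, and let $\alpha_n(x)=\alpha(nx)$. We show that $G_{\alpha_n}\to G_{\alpha_0}$ strongly, even if the minimum is attained at only one point of each period (compare \cite{Franke}).

Given $\delta>0$, take a nonzero smooth periodic function $\varphi\ge0$, made of one small bump in each period and supported in $\{\alpha<\alpha_0+\delta\}$. Apply \eqref{flux} to $\varphi(nx)$, with $\ell=1/n$. In the Caputo case, omit the bumps that meet $(-\infty,a]$, and use \eqref{growth} on $[a,a+2/n]$. We obtain
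$$
\mu_{\alpha_n}(\{s\ge\alpha_0+2\delta\})\le C_\delta\bigl(n^{-\delta}+n^{-\alpha_-}\bigr).
$$
Every limit point of $\mu_{\alpha_n}$ thus has the constant order $\alpha_0$, and Theorem~\ref{thm:main} gives the claim. Since $\alpha$ may equal $\alpha_+$ on most of each period, the order does not depend continuously on the solution operator, even in the $L^1$ norm.

\section{The best order}
\label{sec:best}

In this section we work in the Caputo case. Let $F:[a,b]\times\R^n\to\R^n$ be continuous, and Lipschitz in the second argument, uniformly in the first. For $\mu\in\M$, let $y_\mu$ be the continuous solution of
$$
y=y_a+G_\mu F(\cdot,y).
$$
For large $\Lambda$, independent of $\mu$, the right-hand side is a contraction in $\|\cdot\|_\Lambda$ with constant $1/2$. So $y_\mu$ exists, is unique, and satisfies
\begin{equation}
\label{dep}
\|y_{\mu'}-y_\mu\|_\Lambda\le2\|(G_{\mu'}-G_\mu)F(\cdot,y_\mu)\|_\Lambda.
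\end{equation}
We write $y_\alpha$ when $\mu=\mu_\alpha$. Call a function \emph{classical} if it is absolutely continuous on $[a,b]$ and of class $C^1$ on $(a,b]$. The next lemma, with $\pi^k=\alpha$, shows that a classical solution of \eqref{ode} on $(a,b]$ coincides with $y_\alpha$.

\begin{lemma}
\label{lem:classical}
Let $v\in C_0$ be classical and let $f\in C[a,b]$. Suppose that $\pi^k$ are regular, that $\mu_{\pi^k}\to\mu$, and that $|A^{\pi^k}v-f|\le1/k$ on $[a+1/k,b]$. Then $v=G_\mu f$.
\end{lemma}

\begin{proof}
Choose $u_k\in\T$ such that $f_k=A^{\pi^k}u_k$ satisfies $\|f_k\|\le\|f\|+1$, and $|f_k-f|\le1/k$ on $[a+1/k,b]$. For $\varphi\in\T$, we have $\varphi f_k\to\varphi f$ uniformly. By Lemma~\ref{lem:stable}, $u_k\to G_\mu f$.

Let $t$ be a point where $w=\pm(v-u_k)$ equals $\|w\|$. If $t\ge a+1/k$, then $D^sw(t)\ge\|w\|\int_{t-a}^\infty k_s\ge c\|w\|$ for all $s$, so $\|w\|\le C/k$. Otherwise, \eqref{holder} gives $\|w\|\le\max_{[a,a+1/k]}|v|+Ck^{-\kappa}$. Hence $u_k\to v$.
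\end{proof}

Let $\mathcal{J}$ and $\mathcal{K}\ge0$ be continuous functionals on $C([a,b];\R^n)\times[a,b]$. The problem is to minimize $\mathcal{J}(y_\alpha,T)$ over the order and the terminal time, subject to $\mathcal{K}(y_\alpha,T)=0$. The cost may be a distance to the data. It may also be a functional as in \cite{TAT}, which along \eqref{ode} takes the form
$$
\int_a^TL\bigl(t,y,F(t,y)\bigr)\,dt+\phi(T,y(T)).
$$
Isoperimetric and holonomic constraints with continuous data are included by taking for $\mathcal{K}$ the size of their violation.

\begin{theorem}
\label{thm:best}
The set $\{y_\mu:\mu\in\M\}$ is compact and is the uniform closure of the set of trajectories $y_\alpha$ with smooth orders. Moreover,
$$
\lim_{\e\downarrow0}\ \inf_{\alpha,T}\bigl\{\mathcal{J}(y_\alpha,T):\mathcal{K}(y_\alpha,T)\le\e\bigr\}
=\min_{\mu,T}\bigl\{\mathcal{J}(y_\mu,T):\mathcal{K}(y_\mu,T)=0\bigr\}.
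$$
The minimum is attained whenever the last set is nonempty; otherwise both sides are $+\infty$.
\end{theorem}

\begin{proof}
By \eqref{dep} and Theorem~\ref{thm:main}, the map $\mu\mapsto y_\mu$ is continuous. Compactness of $\M$ and Theorem~\ref{thm:dense} give the first assertion and the inequality $\le$. If the left-hand side is finite, take almost minimizing pairs $(\alpha,T)$ as $\e\to0$. A subsequence of $(\mu_\alpha,T)$ converges. Its limit satisfies the constraint, and its cost equals the left-hand side.
\end{proof}

For a classical curve, one can decide pointwise whether it can be fitted with arbitrary accuracy.

\begin{theorem}
\label{thm:test}
Let $y$ be classical, with $y(a)=y_a$. The infimum of $\|y_\alpha-y\|$ over all smooth orders is zero if and only if
\begin{equation}
\label{hull}
F(t,y(t))\in\operatorname{conv}\bigl\{{^C_aD_t^s}y(t):s\in S\bigr\}\quad\mbox{for all }t\in(a,b].
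\end{equation}
\end{theorem}

\begin{proof}
Put $v=y-y_a$ and $f=F(\cdot,y)$. By Theorem~\ref{thm:best}, the infimum is zero exactly when $v=G_\mu f$ for some $\mu\in\M$.

Suppose that this holds, and write $\mu=\bm(dt)\pi_t(ds)$. If $\varphi\in\T$ vanishes near $a$, then the components of $v\varphi$ belong to $\T$, so the first identity in \eqref{parts} holds for $v$ and $\varphi$. Hence $A^\pi v=f$ for $\bm$-almost every $t$. Since $\bm$ has full support, \eqref{hull} holds on a dense set. It holds everywhere because $D^sv(t)$ is continuous on $(a,b]\times S$.

Conversely, assume \eqref{hull}. A finite convex combination that represents $f$ at one point represents it within $1/(2k)$ nearby. Join these combinations by a finite smooth partition of unity, and mix in a small positive multiple of $\delta_{\alpha_+}$. We obtain $\pi^k$ as in Theorem~\ref{thm:regular}(b), with $|A^{\pi^k}v-f|\le1/k$ on $[a+1/k,b]$. Now apply Lemma~\ref{lem:classical} to a convergent subsequence of $\mu_{\pi^k}$.
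\end{proof}

The following example shows that the passage from order functions to momenta cannot be avoided. On $[0,1]$, let
$$
y(t)=(t,t^2,t^3),\qquad F(t)=\tfrac12D^{\alpha_-}y(t)+\tfrac12D^{\alpha_+}y(t).
$$
By Theorem~\ref{thm:test}, $\inf_\alpha\|y_\alpha-y\|=0$. On the other hand,
$$
D^sy(t)=\frac{t^{1-s}}{\Gamma(2-s)}\left(1,\ 2tz,\ 6t^2\frac{z^2}{1+z}\right),\qquad z=\frac1{2-s}.
$$
The function $z^2/(1+z)$ is strictly convex. Therefore $D^sy(t)\ne F(t)$ for all $s\in S$ and $t>0$, and no order function, however irregular, reproduces $y$.

\section{Conclusion}

For the operators of Definitions~\ref{defC} and~\ref{defP}, the limits of models of variable order are parametrized by the nonnegative solutions of one linear Euler--Lagrange equation. Multi-term models with smooth positive weights of sum one are among these limits. In the Caputo case, the closure is a compact class in which the search for the best order has a solution.

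Our results do not cover orders $\alpha(t,\tau)$ that depend on the integration variable, nor two-sided operators with boundary conditions. They also leave open the combined derivative with different left and right orders. For that operator the energy controls the two sides of a point with different powers, and the proof of Lemma~\ref{lem:unique} no longer applies.

\end{document}
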